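\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Convexity of Fisher's exact test\\ and the search for the most significant rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best dependency rule can often be found without an exhaustive search if
the goodness measure is convex, as $\chi^2$ is. Fisher's exact $p$-value is
more reliable than $\chi^2$, but its negative logarithm is not convex. We
prove that it nevertheless has the convexity which the search needs. For all
class sizes and all levels up to $0.1$, the acceptance region of the
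one-sided test is convex. The same local property holds whenever the observed
count exceeds its expectation by at least two, and it can fail near
independence. Consequently, in any family that contains a significant rule,
the most significant one is found with $O(n^{2/3})$ linear optimizations and
exact tests, where $n$ is the data size. Under a mild condition on the rule
language, this search is polynomially equivalent to minimizing the number of
misclassified rows. In particular, the most significant monotone rule can be
found in polynomial time, while the problem is $NP$-hard for conjunctions.
\end{abstract}

\section{Introduction}

A basic task in data mining is to find the condition $X$ that has the most
significant dependency with a binary class attribute $A$. The condition may
be a conjunction of attributes, a set of values, an interval, or something
more complex. Write $a=m(XA)$, $b=m(\neg XA)$, $c=m(X\neg A)$ and
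$d=m(\neg X\neg A)$ for the observed counts. The class sizes $m(A)$ and
$m(\neg A)$ are common to all rules, so Fisher's $p$-value of the rule
$X\rightarrow A$ is a function of the \emph{count pair} $(a,c)$:
$$p_F(a,c)=\sum_{i=0}^{\min\{b,c\}}
\frac{\binom{m(A)}{a+i}\binom{m(\neg A)}{c-i}}{\binom{n}{a+c}}.$$

H\"am\"al\"ainen \cite{ham14} pointed out that $\chi^2$ can rank rules quite
differently from $p_F$, while $p_F$ is expensive when exponentially many rules
have to be tested. Her remedy was a family of constant-time upper bounds. They
start from
\begin{equation}\label{geom}
p_0\leq p_F\leq \frac{p_0}{1-q_1},\qquad q_1=\frac{bc}{(a+1)(d+1)}<1,
\end{equation}
where $p_0$ is the first term of the sum. Recent work such as \cite{abr26}
also concentrates on the cost of one exact test. The number of tests is not
reduced by these methods.

For $\chi^2$ and information gain, the number of tests can often be reduced
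drastically. These measures are convex functions of $(a,c)$, so the best rule
lies on the convex hull of the count pairs, and the hull can be found by
optimizing linear measures. Convexity gives the optimal value set of a
categorical attribute by sorting \cite{bfos84}, optimal regions and intervals
of numeric attributes \cite{fmmt96,mnf15}, and pruning bounds for
conjunctions \cite{ms00}. It is known that convex level sets are enough for
arguments of this kind \cite{nei12}.

To our knowledge, no such property has been established for $p_F$. The test is
monotone in $a$ and in $c$ separately. This is Barnard's ``convexity
condition'' \cite{bar47}, and bounds of this type are used for pruning in
\cite{ham12}. However, monotonicity only reduces the search to maximizing $a$
under a budget on $c$. For the upper sets of a partial order, this is the
strongly $NP$-hard partially ordered knapsack problem \cite{jn83}, although
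the linear problem is only a minimum cut \cite{pic76}. The closest analytic
results that we know concern gamma and beta quantiles as functions of a single
parameter \cite{bp08,ask17}.

In this paper, we show that every significant count pair has a
\emph{supporting line}: all other pairs on or above the line are strictly more
significant. There is no assumption on the data size or on the expected
counts. The result reduces the search with the exact $p_F$ to linear
optimization, for an arbitrary rule language. Bound (\ref{geom}) gives a
reduction in the opposite direction.

The idea of the proof is to extend $p_F$ to real counts by Altham's identity
\cite{alt69}, and to write its two partial derivatives as integrals of one
positive function over the two halves of a quadrant. A scaling argument
compares these integrals. It shows that $p_F$ is unimodal on every line in an
explicit family. We then verify that the tangents of the relevant level curves
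belong to this family.

Section \ref{seclines} contains the main theorem and its proof, and Section
\ref{secsearch} its consequences for the search. Section \ref{seceval}
examines how far the assumptions could be relaxed, and Section \ref{secconcl}
concludes. The notations are collected in Table \ref{notations}. Both classes
are assumed to be non-empty.

\begin{table}
\caption{Notations.}
\label{notations}
\begin{center}
\small
\begin{tabular}{ll}
$n$, $m(Z)$ & data size, absolute frequency of $Z$\\
$a,b,c,d$ & $m(XA)$, $m(\neg XA)$, $m(X\neg A)$, $m(\neg X\neg A)$\\
$\delta=(ad-bc)/n^2$ & leverage; $n\delta=a-m(X)m(A)/n$\\
$M$, $N$ & $m(A)+1$, $m(\neg A)+1$\\
$x,y$ & real extensions of $a$ and $c+1$\\
$\bx=M-x$, $\by=N-y$ & real extensions of $b+1$ and $d$\\
$B$, $\psi$ & beta function, digamma function\\
$I_w(x,y)$ & distribution function of $\Be(x,y)$ at $w$
\end{tabular}
\end{center}
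\end{table}

\section{Supporting lines}
\label{seclines}

The main result has two alternative assumptions. The first covers the
customary significance levels. The second also covers weak dependencies, whose
$p_F$ can be arbitrarily close to $1/2$ in large data sets.

\begin{theorem}\label{main}
Fix $m(A)$ and $m(\neg A)$, and let the count pair $(a,c)$ satisfy
$$\text{(i)}\quad p_F(a,c)\leq 0.1\qquad\text{or}\qquad
\text{(ii)}\quad n\delta\geq 2.$$
Then there is $s>0$ such that for every other count pair $(a',c')$
$$a'-sc'\geq a-sc\quad\Longrightarrow\quad p_F(a',c')<p_F(a,c).$$
\end{theorem}

\begin{corollary}
Let $\alpha\leq 0.1$. Every count pair in the convex hull of the acceptance
region $\{(a,c):p_F(a,c)>\alpha\}$ belongs to that region.
\end{corollary}

\begin{proof}
If $p_F(a,c)\leq\alpha$, all accepted pairs satisfy $a'-sc'<a-sc$.
\end{proof}

By intersecting two such regions, we get the same conclusion for the two-sided
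test that doubles the smaller tail, at all levels up to $0.2$.

The proof of Theorem \ref{main} takes the rest of this section. We use the
standard bounds
\begin{equation}\label{psi}
\frac1{2z}\leq\log z-\psi(z)\leq\frac1{2z}+\frac1{12z^2},\qquad
\psi'(z)\geq\frac1z+\frac1{2z^2},\qquad \psi'(z+1)\leq\frac1z
\end{equation}
for $z>0$. We also use the facts that log-concave densities are closed under
convolution and have log-concave distribution and survival functions
\cite{pre73}.

\subsection{The gradient}

If $a=0$ or $d=0$, then $p_F=1$ and $\delta\leq0$. Otherwise $(x,y)=(a,c+1)$
lies in the rectangle $\Omega=[1,M-1]\times[1,N-1]$, where
$x,y,\bx,\by\geq1$. Let $U\sim\Be(x,y)$ and $V\sim\Be(\bx,\by)$ be
independent, and define
$$F(x,y)=P(U<V)=P(G_xG_{\by}<G_{\bx}G_y),$$
where the four $G$'s are independent gamma variables with the indicated
shapes. This function is smooth in a neighbourhood of $\Omega$.

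Altham's identity \cite{alt69} states that $p_F(a,c)=F(a,c+1)$. To see it,
give the rows independent uniform labels. The $a+c$ smallest labels contain at
least $a$ rows of class $A$ exactly when the $a$th label in class $A$ precedes
the $(c+1)$th label in class $\neg A$. These two labels are independent with
laws $\Be(x,\bx)$ and $\Be(y,\by)$, which gives the gamma form of $F$.

Let $W\sim\Be(M,N)$, and put
$$K(\xi,\eta)=E\frac{1}{W\xi+(1-W)\eta},\qquad k(u,v)=K(1-e^{-u},1-e^{-v}).$$
For all $x,y>0$ we define
$$S(x,y)=\iint_{u>v>0}e^{-xu-yv}k\,du\,dv,\qquad
T(x,y)=\iint_{v>u>0}e^{-xu-yv}k\,du\,dv.$$
Since $M,N\geq2$, the mean of $1/\min\{W,1-W\}$ is finite, and thus
$k=O(1+1/\max\{u,v\})$. Hence $S$ and $T$ are finite, positive and smooth. It
is essential that $k$ does not depend on $(x,y)$.

\begin{lemma}\label{gradient}
With $C=B(M,N)/(B(x,y)B(\bx,\by))$,
$$-F_x=C\bigl(S(x,y)+S(\bx,\by)\bigr),\qquad
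F_y=C\bigl(T(x,y)+T(\bx,\by)\bigr).$$
\end{lemma}

\begin{proof}
Fix $w\in(0,1)$ and let
$$\rho(x,y)=\frac{w^x(1-w)^y}{B(x,y)},\qquad
\sigma_w=-\frac{\partial_xI_w}{\rho},\qquad
\tau_w=\frac{\partial_yI_w}{\rho}.$$
We have the classical relations
\begin{align*}
(x+y)I_w(x,y)&=xI_w(x+1,y)+yI_w(x,y+1),\\
I_w(x,y)-I_w(x+1,y)&=\rho(x,y)/x.
\end{align*}
Differentiating the first one in $x$ and inserting the second gives
$$\sigma_w(x,y)=\frac1{x(x+y)}+w\sigma_w(x+1,y)+(1-w)\sigma_w(x,y+1).$$
After $j$ iterations of this recurrence, the remainder is
$$-\frac1{\rho(x,y)}\sum_{i=0}^j\pi_{ji}\,(\partial_xI_w)(x+i,y+j-i),\qquad
\pi_{ji}=\binom ji\frac{B(x+i,y+j-i)}{B(x,y)}.$$
The $\pi_{ji}$ are beta-binomial probabilities, and they tend to zero for each
fixed $i$. The derivative in the $i$th term is the covariance of an indicator
and the logarithm of a beta variable, so its absolute value is at most
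$\sqrt{\psi'(x+i)}$. This tends to zero with $i$. The remainder therefore
vanishes as $j\to\infty$, and
\begin{equation}\label{series}
\sigma_w(x,y)=\sum_{j\geq0}\sum_{i=0}^j
\frac{\binom jiw^i(1-w)^{j-i}}{(x+i)(x+y+j)}.
\end{equation}
The integral of $e^{-(x+i)u-(y+j-i)v}$ over $u>v>0$ equals
$1/((x+i)(x+y+j))$. Summing under the integral, we get
$$\sigma_w(x,y)=\iint_{u>v>0}
\frac{e^{-xu-yv}\,du\,dv}{w(1-e^{-u})+(1-w)(1-e^{-v})}.$$
Because $I_w(x,y)=1-I_{1-w}(y,x)$, the same integral over $v>u>0$ equals
$\tau_w(x,y)$. Thus $S=E\sigma_W$ and $T=E\tau_W$.

Now regard the four shape parameters as independent. The product of
$\rho(x,y)$ and the density of $V$ at $w$ is $C$ times the density of $W$.
Since $F=EI_V(x,y)$, its derivatives in $x$ and $y$ are $-CS(x,y)$ and
$CT(x,y)$. Since also $F=1-EI_U(\bx,\by)$, its derivatives in $\bx$ and $\by$
are $CS(\bx,\by)$ and $-CT(\bx,\by)$. Substituting $\bx=M-x$ and $\by=N-y$
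gives the claim.
\end{proof}

\subsection{Unimodality on lines}

The slope of a level curve of $F$ is governed by the ratio $R=S/T$. For $s>0$
we write $D_s=s\partial_x+\partial_y$.

\begin{lemma}\label{ratio}
For all $x,y\geq1$ we have $R_x\leq0\leq R_y$. Moreover,
$$D_sR>0\ \text{ if }\ s\leq\frac{x-1/2}{y},\qquad
D_sR<0\ \text{ if }\ s\geq\frac{x}{y-1/2}.$$
\end{lemma}

\begin{proof}
Let $E_1$ and $E_2$ denote expectations under the densities proportional to
$e^{-xu-yv}k(u,v)$ on $u>v$ and on $v>u$, respectively. Then
$$\partial_x\log R=E_2u-E_1u,\qquad \partial_y\log R=E_2v-E_1v.$$

We first show that $u$ is stochastically larger under $E_1$ than under $E_2$.
Put $\xi=1-e^{-u}$ and substitute $1-e^{-v}=\xi r$. As $K$ is homogeneous of
degree $-1$, the ratio of the two marginal densities of $u$ is a constant
times
$$\int_0^1\Bigl(\frac{1-\xi r}{1-\xi}\Bigr)^{y-1}K(1,r)\,dr\;\Big/
\int_1^{1/\xi}\Bigl(\frac{1-\xi r}{1-\xi}\Bigr)^{y-1}K(1,r)\,dr.$$
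The fraction $(1-\xi r)/(1-\xi)$ increases with $\xi$ when $r<1$ and decreases
when $r>1$. The second range of integration also shrinks. Since $y\geq1$, the
density ratio increases with $u$. This proves the stochastic order, and in
particular $R_x\leq0$.

Both halves of the quadrant are invariant under scaling. Therefore the
integral of $t^2e^{-t(xu+yv)}k(tu,tv)$ over either half does not depend on
$t>0$. We differentiate it at $t=1$. Let $\beta(u)=u/(e^u-1)$ and
$\omega=-\eta K_\eta/K$, evaluated at $(\xi,\eta)=(1-e^{-u},1-e^{-v})$. By
homogeneity $1-\omega=-\xi K_\xi/K$, so $0<\omega<1$. The function
$$(u\partial_u+v\partial_v)\log k=-(1-\omega)\beta(u)-\omega\beta(v)$$
is bounded, which justifies the differentiation. For $i=1,2$ we obtain
$E_i[xu+yv]=2-E_i[(1-\omega)\beta(u)+\omega\beta(v)]$, or equivalently
$$E_i\bigl[(x-\tfrac12)u+yv\bigr]
=2-E_i\Bigl[\frac u2\coth\frac u2\Bigr]-E_i\bigl[\omega(\beta(v)-\beta(u))\bigr].$$
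The function $\frac u2\coth\frac u2$ is increasing, so its expectation is at
least as large for $i=1$ as for $i=2$. The function $\beta$ is strictly
decreasing, so the last expectation is positive for $i=1$ and negative for
$i=2$. The left side is thus strictly smaller for $i=1$. In other words,
$(x-\frac12)R_x+yR_y>0$. Together with $R_x\leq0$, this gives $D_sR>0$ for
$s\leq(x-\frac12)/y$.

Interchanging $(u,x,W)$ with $(v,y,1-W)$ replaces $R$ by $1/R$ and gives the
remaining claims.
\end{proof}

We call the line $\{(x+st,y+t):t\in\mathbb R\}$ through $(x,y)\in\Omega$
\emph{admissible} if its slope $s$ satisfies
\begin{equation}\label{adm}
\frac{\bx}{\by-1/2}\leq s\leq\frac{x-1/2}{y}.
\end{equation}
The quantities $x-sy$ and $\bx-s\by$ are constant on the line. Hence
(\ref{adm}) then holds at all of its points in $\Omega$.

\begin{lemma}\label{unimodal}
At every point of $\Omega$ on an admissible line, $R(x,y)\leq R(\bx,\by)$.
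If $D_sF=0$ at such a point, then $D_s^2F<0$.
\end{lemma}

\begin{proof}
By Lemma \ref{ratio} and (\ref{adm}), $R$ increases on the whole half-line
from $(x,y)$ in direction $(s,1)$, and decreases on the parallel half-line
from $(\bx,\by)$. Condition (\ref{adm}) also gives $x+s\by>\bx+sy$. Using
$R_x\leq0$, we get
$$R(x,y)\leq R(x+s\by,N)\leq R(\bx+sy,N)\leq R(\bx,\by).$$

Let $H=sS-T=T\cdot(sR-1)$. By Lemma \ref{gradient}, $D_sF=-Cg$, where
$g=H(x,y)+H(\bx,\by)$. Suppose that $g=0$. The first claim then implies
$sR(x,y)-1\leq0\leq sR(\bx,\by)-1$. We have
$$D_sH=(sR-1)D_sT+sT\,D_sR,$$
and $D_sT<0$ by the definition of $T$. By Lemma \ref{ratio}, $D_sH$ is thus
positive at $(x,y)$ and negative at $(\bx,\by)$. These two points move in
opposite directions, so $D_sg=(D_sH)(x,y)-(D_sH)(\bx,\by)>0$. Therefore
$D_s^2F=-C\,D_sg<0$.
\end{proof}

It follows that $D_sF$ has at most one zero on the part of an admissible line
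inside $\Omega$. If there is a zero, $D_sF$ is positive before it and negative
after it.

\subsection{The tangents are admissible}

The level curve of $F$ through a point has the slope $s=-F_y/F_x>0$. We have
to show that this slope satisfies (\ref{adm}). For assumption (i), we first
check that the interval in (\ref{adm}) is not empty. The argument uses a
continuous analogue of the geometric bound (\ref{geom}).

\begin{lemma}\label{nonempty}
If $(x,y)\in\Omega$ and $F\leq0.1$, then $(x-\frac12)(\by-\frac12)>\bx y$.
\end{lemma}

\begin{proof}
The variable $L=\log(G_xG_{\by}/(G_{\bx}G_y))$ has a positive log-concave
density $f$, and $F=P(L\leq0)$. With $h=f(0)/F$, log-concavity gives
$P(L\leq t)\leq0.1e^{ht}$ for all $t$. The negative and positive parts of $L$
therefore satisfy
$$EL_-\leq\frac{0.1}h,\qquad EL_-^2\leq\frac{0.2}{h^2},\qquad
\mu:=EL_+\geq\frac{\log10-0.9}{h}>\frac{1.4}h.$$
Log-concavity also gives $0.9\,P(L>t+t')\leq P(L>t)P(L>t')$ for $t,t'\geq0$.
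Integration over $t$ and $t'$ yields $EL_+^2\leq2\mu^2/0.9$. Hence
$EL\geq13\mu/14>0$ and $EL^2\leq2.325\mu^2$, so that
\begin{equation}\label{var}
\Var L\leq1.7\,(EL)^2.
\end{equation}

On the other hand, $EL=\psi(x)+\psi(\by)-\psi(\bx)-\psi(y)$, and $\Var L$ is
the sum of $\psi'$ at the same four points. For $z\geq1$, (\ref{psi}) gives
$$\psi(z)-\log(z-\tfrac12)\leq\frac1{5z^2}\leq\sqrt{\tfrac2{75}\psi'(z)},\qquad
\log z-\psi(z)\leq\sqrt{\tfrac14\psi'(z)}.$$
If the claim were false, these bounds and the Cauchy--Schwarz inequality would
give $(EL)^2\leq(\frac4{75}+\frac12)\Var L<0.56\,\Var L$. This contradicts
(\ref{var}).
\end{proof}

By unimodality, it will be enough to check the slope on two sides of $\Omega$.
There $F$ has a closed form.

\begin{lemma}\label{boundary}
Let $(x,y)\in\Omega$ and $F\leq0.1$. If $x=1$ or $y=1$, then
$$(x-\tfrac12)F_x+yF_y<0.$$
\end{lemma}

\begin{proof}
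Differentiating the joint density of $U$ and $V$ gives
\begin{equation}\label{score}
-\frac{F_x}F=E\log\frac UV+E\Bigl[\log\frac VU\Bigm|U<V\Bigr],\qquad
\frac{F_y}F=E[Q\mid Q>0]-EQ,
\end{equation}
where $Q=\log(1-U)-\log(1-V)$. For $r\geq1$ let
$$\theta_r(z)=\psi(z+r)-\psi(z)=\int_0^\infty e^{-zt}\,\frac{1-e^{-rt}}{1-e^{-t}}\,dt.$$
This function is decreasing and convex in $z$. The fraction in the integral is
non-increasing and at least one, so $z\theta_r(z)$ is non-decreasing and at
least one. Put
$$\theta=\theta_{\by}(\bx)=-E\log V,\qquad
\phi=\theta_{\bx}(\by)=-E\log(1-V).$$
By Jensen's inequality, $e^{-\theta}+e^{-\phi}\leq1$.

\emph{Case $x=1$.} Here $1-F=E(1-V)^y=B(\bx,N)/B(\bx,\by)$, and thus
$F_y=(1-F)\phi$. Since $\by\phi\geq1$,
$$-\log(1-F)=\int_{\by}^N\theta_{\bx}(z)\,dz
\geq\by\phi\log\Bigl(1+\frac y{\by}\Bigr)\geq\log(1+y\phi).$$
Therefore $y\phi\leq F/(1-F)\leq1/9$ and $yF_y\leq F$.

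The density of $U$ is non-increasing. Given $V$ and $U<V$, the ratio $U/V$ is
thus stochastically at most uniform, and $E[\log(V/U)\mid U<V]\geq1$. In
addition, $E\log U=\psi(1)-\psi(y+1)\geq-1-\log y$ by (\ref{psi}), and
$e^{-\theta}\leq1-e^{-\phi}\leq\phi$. Now (\ref{score}) gives
$-F_x/F\geq-\log(y\phi)\geq\log9>2$, and the claim follows.

\emph{Case $y=1$.} Here $F=EV^x=B(M,\by)/B(\bx,\by)$. Thus $-F_x/F=\theta$ and
$$\ell:=-\log F=\int_{\bx}^M\theta_{\by}(z)\,dz>2.3.$$
Put $\lambda=x\theta$ and $\mu=x\theta_{\by}(M)$. The integrand is decreasing
and convex, so $\lambda\geq\ell$ and $\lambda+\mu\geq2\ell$. With
$\kappa=M\theta_{\by}(M)\geq1$ we also have $\ell\leq\kappa\log(M/\bx)$, whence
$$\mu=\kappa(1-\bx/M)\geq\kappa(1-e^{-\ell/\kappa})\geq1-e^{-\ell}\geq0.9.$$
For $\nu=\min\{\mu,2.3\}$ we conclude that
\begin{equation}\label{nu}
0.9\leq\nu\leq2.3,\qquad \lambda-2.3\geq2.3-\nu.
\end{equation}

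Both $\log(1-U)$ and $\log(1-V)$ have log-concave densities, and so has $Q$.
In terms of the densities of $U$ and $V$, the density of $Q$ at zero is
$$\int_0^1f_U(w)f_V(w)(1-w)\,dw=\frac{x\by F}{M-1}.$$
The hazard rate of $Q$ is non-decreasing, and $P(Q>0)=F$. Moreover,
$\mu/x\leq\log(1+\by/(M-1))$ by (\ref{psi}). Using
$1/(e^t-1)\leq1/t-1/2+t/12$ and $x\geq1$, we get
$$E[Q\mid Q>0]\leq\frac{M-1}{x\by}\leq\frac1{x(e^{\nu/x}-1)}
\leq\frac1\nu-\frac1{2x}+\frac\nu{12}.$$
The other term in (\ref{score}) satisfies
$$-EQ=\psi(x+1)-\psi(1)-\phi\leq\log x+\frac1{2x}+0.578+\log(1-e^{-\theta}).$$
We combine these bounds and use $x\sinh(\lambda/(2x))\leq\sinh(\lambda/2)$:
\begin{align*}
(x-\tfrac12)\theta-\frac{F_y}F
&\geq\lambda-\log\Bigl(2x\sinh\frac\lambda{2x}\Bigr)-0.578-\frac1\nu-\frac\nu{12}\\
&\geq\frac\lambda2+e^{-\lambda}-0.578-\frac1\nu-\frac\nu{12}.
\end{align*}
By convexity, $\lambda/2+e^{-\lambda}\geq1.25+0.39(\lambda-2.3)$ for
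$\lambda\geq2.3$. By (\ref{nu}), the expression above is then at least
$$0.672+0.39(2.3-\nu)-\frac1\nu-\frac\nu{12}.$$
This is concave in $\nu$ and exceeds $0.03$ at both $\nu=0.9$ and $\nu=2.3$.
Hence it is positive.
\end{proof}

\begin{lemma}\label{tangent}
If $(a,c)$ satisfies (i) or (ii), then the line through $(x,y)=(a,c+1)$ with
slope $s=-F_y/F_x$ is admissible.
\end{lemma}

\begin{proof}
Exchanging $a$ with $d$ and $b$ with $c$ preserves $p_F$ and $\delta$. It maps
$(x,y,\bx,\by)$ to $(\by,\bx,y,x)$, leaves the gamma form of $F$ unchanged,
and replaces $s$ by $1/s$. Thus it exchanges the two inequalities in
(\ref{adm}), and it suffices to prove $s\leq s_0$, where $s_0=(x-\frac12)/y$.

\emph{Assumption (i).} By Lemma \ref{nonempty}, the line through $(x,y)$ with
slope $s_0$ is admissible. Suppose that $s>s_0$, that is, $D_{s_0}F>0$ at
$(x,y)$. Follow the line backwards to its first point $(x_0,y_0)$ in $\Omega$,
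where $x_0=1$ or $y_0=1$. By Lemma \ref{unimodal}, $D_{s_0}F>0$ on the whole
segment. At $(x_0,y_0)$ we thus have $F\leq0.1$ and $D_{s_0}F>0$. Since
$s_0=(x_0-\frac12)/y_0$, this contradicts Lemma \ref{boundary}.

\emph{Assumption (ii).} Now $ad-bc\geq2n$ and $a,d\geq2$. Hence
$$x\by-\bx y\geq2n-b-c-1\geq n+2=M+N.$$
This implies $(x-\frac12)(\by-\frac12)>\bx y$, so some admissible line passes
through $(x,y)$. Lemmas \ref{gradient} and \ref{unimodal} then give
$s\leq T(x,y)/S(x,y)$. The displayed inequality also implies that $w_0\leq w_1$,
where
$$w_0=EW=\frac M{M+N},\qquad w_1=\frac{x-1}{x+y}.$$
We average (\ref{series}) over $W$ and apply Jensen's inequality to $1/(x+i)$:
$$S(x,y)\geq\sum_{j\geq0}\frac1{(x+jw_1)(x+y+j)}
\geq\log\frac x{x-1}>\frac1{x-1/2}.$$
In the middle step the sum is compared with its integral.

It remains to show that $T(x,y)\leq1/y$. By its integral form, $\tau_w$ is
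increasing and convex in $w$. Let $W'$ be a beta variable with mean $w_0$ and
parameter sum $x+y$. As $M+N>x+y$, the ratio $f_W/f_{W'}$ is log-concave and
vanishes at both ends, so $f_W-f_{W'}$ has the sign pattern $-,+,-$. The means
are equal, and thus $E\tau_W\leq E\tau_{W'}$ by convexity. Since $w_0\leq w_1$,
the variable $W'$ is stochastically at most $W''\sim\Be(x-1,y+1)$. Therefore
$$T(x,y)\leq E\tau_{W''}
=\frac{x-1}y\int_0^1\frac{\partial_yI_w(x,y)}{w^2}\,dw=\frac1y.$$
For the last equality, differentiate
$\int_0^1I_w(x,y)w^{-2}dw=E[1/U]-1=y/(x-1)$ in $y$. This is allowed because
$\partial_yI_w=O(w^x)$ and $x\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Z=(x,y)=(a,c+1)$, and take the admissible line of Lemma \ref{tangent}.
We have $D_sF(Z)=0$. By Lemma \ref{unimodal}, $Z$ is the unique maximum point
of $F$ on this line within $\Omega$.

Let $Z'=(x',y')=(a',c'+1)\neq Z$ satisfy $x'-sy'\geq x-sy$. By (\ref{adm}),
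$x'-sy'>0$ and $(M-x')-s(N-y')<0$. Hence the integers $x'$ and $N-y'$ are
positive, and $Z'\in\Omega$. The corner $(1,N-1)$ minimizes $x-sy$ on
$\Omega$, so the segment from $Z'$ to this corner meets the line at some point
$Z''$. Since $F_x<0<F_y$, we get $F(Z')\leq F(Z'')\leq F(Z)$. Equality
throughout would require $Z'=Z''=Z$.
\end{proof}

\section{Search}
\label{secsearch}

Let $\LL$ be any non-empty family of conditions on the given data. We call a
count pair of $\LL$ \emph{exposed} if, for some $s>0$, it is the only count
pair of $\LL$ that maximizes $a-sc$. The counting and enumeration arguments in
the next theorem are standard \cite{es76,fmmt96,mnf15}. The new part is that
they apply to $p_F$.

\begin{theorem}\label{search}
If a count pair of $\LL$ satisfies (i) or (ii) and is not exposed, then some
exposed pair has a smaller $p_F$. In particular, if some rule has
$p_F\leq0.1$, then every most significant rule has an exposed count pair.

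There are at most $2n^{2/3}+1$ exposed pairs. They can be found by
$O(n^{2/3})$ maximizations of $a-sc$ over $\LL$, where each $s$ is a ratio of
integers in $[1,n+1]$.
\end{theorem}

\begin{proof}
Take $s$ from Theorem \ref{main}. A small perturbation of $s$ shows that some
maximizer of $a-sc$ is exposed. By Theorem \ref{main}, it has a smaller $p_F$.

The exposed pairs form a convex chain. Its $h$ edges are distinct vectors of
positive integers, with coordinate sums at most $m(A)$ and $m(\neg A)$. If
$h>0$, at least half of them lie in $[1,4m(A)/h]\times[1,4m(\neg A)/h]$. Thus
$h/2\leq4n^2/h^2$, and $h\leq2n^{2/3}$.

The ends of the chain are obtained with $s=n+1$ and $s=1/(n+1)$. For two
consecutive known points, we maximize with the slope of their chord. This
either shows that the chord lies on the chain, or gives a new point of the
chain between them. A new point inside an edge can arise only while no point
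of that edge is known. Hence $O(h+1)$ maximizations suffice.
\end{proof}

Negative dependencies are handled by a second search, with the classes
exchanged.

A \emph{rule language} is a set of conditions whose truth on a row depends
only on the non-class attributes of that row. We call it \emph{bounded} if one
can efficiently construct a row that satisfies all its non-constant
conditions, and a row that satisfies none of them. For conjunctions of binary
attributes, these are the rows of ones and of zeros. For data given row by
row, we compare two problems:
\begin{itemize}
\item \textsc{Significance}: find a rule with the smallest $p_F$ if this value
is at most $0.1$, and otherwise report that no rule is significant.
\item \textsc{Error}: find a rule with the fewest misclassified rows, $b+c$.
\end{itemize}

\begin{theorem}\label{equivalence}
For every rule language, \textsc{Significance} can be solved in polynomial
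time with $O(n^{2/3})$ calls to \textsc{Error}. For every bounded rule
language, \textsc{Error} can be solved in polynomial time with one call to
\textsc{Significance}.
\end{theorem}

\begin{proof}
To maximize $a-(v/u)c$, we take $u$ copies of each row of class $A$ and $v$
copies of each other row, and call \textsc{Error}. The $p_F$-values are ratios
of $O(n)$-bit integers and can be compared exactly in polynomial time. The
first claim now follows from Theorem \ref{search}.

For the second claim, the constant conditions can be checked separately. Let
$r=20n^2$. We add $6r$ rows of the two special kinds, so that the table of
every non-constant rule becomes $(a+2r,b+r,c+r,d+2r)$. In this table the first
count exceeds its expectation by at least $0.47r$, and $m(X)\leq3.05r$.
Hoeffding's bound $\exp(-2t^2/m(X))$ for an excess $t$ \cite{hoe63} gives
$p_F\leq e^{-0.14r}<0.1$.

Increasing $a$ or $c$ by one multiplies the first term $p_0$ of the new table
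by
$$\frac{b+r}{a+1+2r}\cdot\frac{a+c+1+3r}{b+d+3r}\qquad\text{or}\qquad
\frac{d+2r}{c+1+r}\cdot\frac{a+c+1+3r}{b+d+3r},$$
respectively. These ratios are within a factor $e^{2n/r}$ of $1/2$ and $2$.
Every pair is at most $n$ steps from $(0,0)$, so $p_0$ is within a factor
$e^{0.1}$ of $C_02^{c-a}$, where $C_0$ does not depend on the rule. Also
$q_1\leq1.05^2/4$, and (\ref{geom}) gives
$$e^{-0.1}C_02^{c-a}\leq p_F\leq1.39\,e^{0.1}C_02^{c-a}.$$
Since $1.39\,e^{0.2}<2$, a most significant rule minimizes the integer $c-a$,
and hence $b+c$, among the non-constant rules.
\end{proof}

Minimizing $b+c$ over conjunctions of unnegated binary attributes is $NP$-hard
\cite{al88}. By Theorem \ref{equivalence}, so is finding the most significant
conjunction under $p_F$, as was known for $\chi^2$ \cite{ms00}.

For a much larger language, the search becomes polynomial. Suppose that the
value combinations in the data are partially ordered. A rule is
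\emph{monotone} if its condition is an upper set of this order. For binary
attributes, this includes all conditions built with conjunctions and
disjunctions. Let $f$ be the isotonic regression of $A$, that is, the
non-decreasing function with the least squared error on the rows.

\begin{corollary}\label{monotone}
If some monotone rule has $p_F\leq0.1$, then a most significant monotone rule
can be found in polynomial time, and one such rule has the form
$\{f>t\}\rightarrow A$.

Similarly, suppose that some set of values of a categorical attribute has
$p_F\leq0.1$. If the values are sorted by decreasing relative frequency of
$A$, then some prefix of this order is a most significant set.
\end{corollary}

\begin{proof}
With $t=s/(1+s)$, we have $a-sc=(1+s)\sum_X(A-t)$, where the sum is over the
rows that satisfy $X$. An upper set of maximum total weight is found by one
minimum cut \cite{pic76}, so Theorem \ref{search} gives a polynomial
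algorithm.

The optimality of $f$ gives $\sum_X(A-f)\leq0$ for every upper set $X$, with
equality for $X=\{f>t\}$. Therefore
$$\sum_X(A-t)\leq\sum_X(f-t)\leq\sum_{f>t}(f-t)=\sum_{f>t}(A-t).$$
Every exposed pair is thus the count pair of a set $\{f>t\}$. For the second
claim, take the order in which distinct values are incomparable. Then $f$ is
the relative frequency of $A$.
\end{proof}

For an attribute with $l$ values, $l-1$ exact tests thus replace $2^l-2$.

\section{Evaluation}
\label{seceval}

We examine with three examples how much Theorem \ref{main} could be
strengthened.

First, convexity of the level sets cannot be improved to convexity of
$-\log p_F$, even among significant rules. Let $m(A)=m(\neg A)\to\infty$. The
$p_F$-values of the equally spaced pairs $(10,1)$, $(20,2)$ and $(30,3)$ tend
to $12/2^{11}$, $254/2^{22}$ and $6018/2^{33}$. Convexity would require
$254^2\geq12\cdot6018$, which is false.

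Second, the constants cannot be relaxed freely. Let $m(A)=r^2$,
$m(\neg A)=r$ and $a=\lambda r$, with $c$ fixed and $r\to\infty$ through
multiples of 1000. Then $p_F$ tends to the probability that a Poisson variable
with mean $\lambda$ is at most $c$, and $n\delta\to\lambda-c$. Table
\ref{counter} gives three equally spaced pairs, of which the middle one is the
most significant. Any closed half-plane containing the middle pair contains
one of the other two. Hence Theorem \ref{main} becomes false if $0.1$ is
replaced by $0.48$, or if $2$ is replaced by $0.75$. The example reflects the
convexity of the gamma median \cite{bp08}.

\begin{table}
\caption{A failure of convexity near independence, when $m(A)=r^2$ and
$m(\neg A)=r$. The smallest limiting $p_F$ is in bold.}
\label{counter}
\begin{center}
\small
\begin{tabular}{|l|l|l|l|}
\hline
$a$ & $c$ & $\lim n\delta$ & $\lim p_F$\\
\hline
$0.740r$ & 0 & 0.740 & 0.47711\\
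$1.753r$ & 1 & 0.753 & {\bf 0.47697}\\
$2.766r$ & 2 & 0.766 & 0.47760\\
\hline
\end{tabular}
\end{center}
\end{table}

Third, without a significance assumption the optimal value set is $NP$-hard to
find, if the counts of the values are given in binary. Let the $i$th value
occur $r_i$ times in each class, and let $r=\sum r_i$. Every value set then has
$a=c$, and by symmetry
$$p_F=\frac{1+p_0}2,\qquad p_0=\binom ra^2\Big/\binom{2r}{2a}.$$
When $a=c$ increases by one, $p_0$ is multiplied by
$$\frac{(r-a)(2a+1)}{(a+1)(2r-2a-1)}.$$
This is below one for $2a+1<r$ and above one for $2a+1>r$. For even $r$, the
unique minimum is therefore at $a=r/2$. Minimizing $p_F$ thus decides whether
the numbers $r_i$ can be partitioned into two sets of equal sum.

\section{Conclusions}
\label{secconcl}

We have shown that Fisher's exact test has convex acceptance regions at the
customary significance levels, for all data sizes and class distributions. The
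most significant rule can therefore be found by the convex hull methods that
were developed for $\chi^2$, with no approximation of the $p$-value. In
bounded rule languages, the search is polynomially equivalent to minimizing
the classification error.

The constants in Theorem \ref{main} are probably not optimal. The critical
significance level lies between $0.1$ and $0.48$, and the critical excess
count between $0.75$ and $2$. We leave their exact values open.

\begin{thebibliography}{FMMT96}
\small

\bibitem[Abr26]{abr26} L.~Abraham. Fast exact p-values for tests on counts.
arXiv:2612.32871, 2026.

\bibitem[AL88]{al88} D.~Angluin and P.~Laird. Learning from noisy examples.
\emph{Machine Learning}, 2:343--370, 1988.

\bibitem[Alt69]{alt69} P.~M.~E. Altham. Exact Bayesian analysis of a
$2\times2$ contingency table, and Fisher's ``exact'' significance test.
\emph{J. Royal Statistical Society B}, 31:261--269, 1969.

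\bibitem[Ask17]{ask17} D.~Askitis. Logarithmic concavity of the inverse
incomplete beta function with respect to parameter. arXiv:1710.09708, 2017.

\bibitem[Bar47]{bar47} G.~A. Barnard. Significance tests for $2\times2$
tables. \emph{Biometrika}, 34:123--138, 1947.

\bibitem[BFOS84]{bfos84} L.~Breiman, J.~Friedman, R.~Olshen, and C.~Stone.
\emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[BP08]{bp08} C.~Berg and H.~L. Pedersen. Convexity of the median in
the gamma distribution. \emph{Arkiv f\"or Matematik}, 46:1--6, 2008.

\bibitem[ES76]{es76} M.~J. Eisner and D.~G. Severance. Mathematical techniques
for efficient record segmentation in large shared databases. \emph{J. ACM},
23:619--635, 1976.

\bibitem[FMMT96]{fmmt96} T.~Fukuda, Y.~Morimoto, S.~Morishita, and
T.~Tokuyama. Constructing efficient decision trees by using optimized numeric
association rules. In \emph{Proc. VLDB}, pages 146--155, 1996.

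\bibitem[H\"am12]{ham12} W.~H\"am\"al\"ainen. Kingfisher: an efficient
algorithm for searching for both positive and negative dependency rules with
statistical significance measures. \emph{Knowledge and Information Systems},
32:383--414, 2012.

\bibitem[H\"am14]{ham14} W.~H\"am\"al\"ainen. New tight approximations for
Fisher's exact test. arXiv:1405.1250, 2014.

\bibitem[Hoe63]{hoe63} W.~Hoeffding. Probability inequalities for sums of
bounded random variables. \emph{J. American Statistical Association},
58:13--30, 1963.

\bibitem[JN83]{jn83} D.~S. Johnson and K.~A. Niemi. On knapsacks, partitions,
and a new dynamic programming technique for trees. \emph{Mathematics of
Operations Research}, 8:1--14, 1983.

\bibitem[MNF$^+$15]{mnf15} M.~Mampaey, S.~Nijssen, A.~Feelders, R.~Konijn, and
A.~Knobbe. Efficient algorithms for finding optimal binary features in numeric
and nominal labeled data. \emph{Knowledge and Information Systems},
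42:465--492, 2015.

\bibitem[MS00]{ms00} S.~Morishita and J.~Sese. Traversing itemset lattices
with statistical metric pruning. In \emph{Proc. PODS}, pages 226--236, 2000.

\bibitem[Nei12]{nei12} D.~B. Neill. Fast subset scan for spatial pattern
detection. \emph{J. Royal Statistical Society B}, 74:337--360, 2012.

\bibitem[Pic76]{pic76} J.-C. Picard. Maximal closure of a graph and
applications to combinatorial problems. \emph{Management Science},
22:1268--1272, 1976.

\bibitem[Pr\'e73]{pre73} A.~Pr\'ekopa. On logarithmic concave measures and
functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\end{thebibliography}

\end{document}
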